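\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\uP}{\underline{P}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{A modified Newton method of polynomial complexity for multilinear PageRank with ergodicity coefficient at most one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monotone convergence of Newton-type methods to the multilinear PageRank vector of an order-$m$ tensor $\uP$ on $n$ states requires a damping factor $\alpha\le 1/(m-1)$. We prove a convergence theorem for every $\alpha\le1$ with $\alpha\T(\uP)\le1$, where $\T$ is the higher-order ergodicity coefficient. For $m=3$ this says exactly that the PageRank map is nonexpansive in the 1-norm. We add to the equation a logarithmic term of geometrically decreasing weight and apply the modified Newton method, with one LU factorization every $n$ steps. From the uniform vector it reaches residual $\varepsilon$ after $O(mn^3\log^2(mn/\varepsilon))$ factorizations. The bound does not depend on the entries of the data or on the gap $1-\alpha\T(\uP)$, which may be zero. We also show that third-order problems in this regime can evaluate comparator circuits, which is evidence that a polylogarithmic number of steps cannot suffice.

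\vspace{2mm}\noindent\textbf{Keywords}: multilinear PageRank, ergodicity coefficient, modified Newton method, M-matrix, path following.
\end{abstract}

\section{Introduction}
PageRank \cite{page} scores the nodes of a network by the stationary distribution of a random walk that is restarted with probability $1-\alpha$ at each step. Gleich, Lim and Yu \cite{multi} carried this construction over to walks with memory. Let $\uP$ be a nonnegative tensor of order $m\ge2$ and dimension $n\ge2$ whose entries sum to one over the first index. Let $v$ be a stochastic vector and $0\le\alpha\le1$. A multilinear PageRank vector is a stochastic solution of
\begin{equation}\label{mpr}
x=f(x):=\alpha\uP x^{m-1}+(1-\alpha)v,
\end{equation}
where $(\uP x^{m-1})_i=\sum\uP_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}$. The case $\alpha=1$ is the limiting distribution problem of Li and Ng \cite{li}.

For $m=3$ and $\alpha<1/2$, Newton's method started at zero converges to the unique stochastic solution \cite{multi}. Guo \cite{guo} proved that the iterates increase monotonically to it even when one Jacobian is reused for several steps. The mass identity in his proof shows that each Newton step at least halves the error in the 1-norm, however close $\alpha$ is to $1/2$. For $\alpha>1/2$ the argument fails: the Newton iterates tend to a solution whose entries sum to $(1-\alpha)/\alpha<1$ \cite{meini}.

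The problem itself often remains well posed. For $m=3$, Fasino and Tudisco \cite{fasino} gave an explicit formula for the 1-norm Lipschitz constant $\alpha\T(\uP)$ of $f$ on the simplex, so the solution is unique whenever $\alpha\T(\uP)<1$. However, the resulting bound for fixed-point iteration is proportional to $1/(1-\alpha\T(\uP))$, and at $\alpha\T(\uP)=1$ the bound for averaged iterations is proportional to $1/\varepsilon$ \cite{contreras}. Perron-based, extrapolation, continuation and Newton--GMRES methods \cite{meini,cipolla,bucci,gmres} are often faster in experiments. We know of no bound polynomial in $n$ and $\log(1/\varepsilon)$ for any of them in this regime.

This paper proves such a bound for the modified Newton method, applied to a regularized form of \eqref{mpr}. If $\alpha\T(\uP)\le1$, or if a weaker one-sided condition holds, the method reaches residual $\varepsilon$ with $O(mn^3\log^2(mn/\varepsilon))$ factorizations, each used for at most $n$ steps. It needs no line search and no initial guess. Two facts replace monotonicity. First, the Jacobian need not be an M-matrix, but it is the image of an M-matrix indexed by pairs of states. As a result, an old factorization stays accurate on a neighborhood whose relative size does not depend on the condition number. Second, the path of regularized solutions is short in logarithmic coordinates.

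Polynomial-time algorithms for general nonexpansive maps have been found very recently. Daskalakis, Farina and Zhang \cite{dfz} treat $\ell_p$ norms with even $p$. The paper \cite{lp} treats self-maps of the unit cube for every fixed $1\le p<\infty$; see also \cite{l1} for $p=1$. These are the closest complexity results, and they need no polynomial structure. Our maps are nonexpansive only on the simplex, and Section 4.1 shows that they need not have a nonexpansive extension to the cube. It may be possible to adapt those algorithms to the simplex. Our main claim is therefore the explicit global bound for a Newton iteration, and polynomial-time solvability is a corollary.

Several ingredients are borrowed. The regularized path has the form of a logit equilibrium path \cite{mckelvey}, and we follow it in a local norm, as in short-step interior-point methods \cite{nesterov}. Passing to pairs of states is the coupling method \cite{lindvall}. Lemma \ref{pert} is an operator form of the entrywise perturbation bounds in \cite{ocinneide,alfa}. Reuse of Jacobians is Shamanskii's method \cite{kelley}, and a reuse period equal to the dimension also occurs in \cite{doikov}.

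Our notation is as follows. Inequalities, absolute values and logarithms of vectors are taken entrywise, and $t^\pm=\max(\pm t,0)$. The unit vectors of $\mathbb{R}^n$ are $e_j$, their sum is $e$, and $e_S=\sum_{j\in S}e_j$. We write $\Delta$ for the set of stochastic vectors, $\Delta^\circ$ for the positive ones, $X=\operatorname{diag}(x)$, and
\[
H=\{h:e^Th=0\},\qquad \Pi=I-ee^T/n,\qquad \osc(w)=\max_iw_i-\min_iw_i.
\]

Section 2 states the hypothesis and the algorithm. Section 3 proves the convergence theorem. Section 4 contains two constructions that show how this regime differs from those studied before, and Section 5 concludes.

\section{A Regularized Modified Newton Method}
Put $d=m-1$ and $\F(x)=x-f(x)$. Averaging $\uP$ over permutations of its last $d$ indices does not change $f$, so we assume that $\uP$ is symmetric in them. For a multi-index $\ell=(\ell_1,\ldots,\ell_{d-1})$, let $P^\ell$ be the column stochastic matrix with entries $\uP_{ij\ell_1\ldots\ell_{d-1}}$, and let $x^\ell=x_{\ell_1}\cdots x_{\ell_{d-1}}$. For $x\in\Delta$ we have $\sum_\ell x^\ell=1$, and hence
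\begin{equation}\label{jac}
\F'_x=\sum_\ell x^\ell\,(I-\alpha dP^\ell).
\end{equation}
In particular $\F'_x$ maps $H$ into $H$, and $\|\F'_x\|_1\le m$.

Writing $w=P^\ell(e_j-e_k)$, define
\[
\T(\uP)=d\max_{\ell,\,j\ne k}\frac{\|w\|_1}{2},\qquad
\tau(\uP)=d\max_{\ell,\,j\ne k}\Big(w_j+\sum_{i\ne j,k}w_i^+\Big).
\]
For $m=3$, $\T$ is the coefficient of \cite[(5.6)]{fasino}, and $\alpha\T(\uP)$ is the best Lipschitz constant of $f$ on $\Delta$ in the 1-norm \cite[Theorem 6.1]{fasino}. For larger $m$ it is an upper bound for that constant. Since $e^Tw=0$, we have $\tau\le\T\le d$. Our hypothesis is
\begin{equation}\label{hyp}
\gamma:=\alpha\,\tau(\uP)\le1.
\end{equation}
It holds whenever $\alpha\T(\uP)\le1$, and so for every tensor when $\alpha\le1/d$.

For $x\in\Delta^\circ$ and $\kappa>0$, let
\[
\G(x,\kappa)=\F(x)+\kappa\,\Pi\log x\in H.
\]
The derivative of $\G$ in $x$ along the simplex is the operator
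\[
J(x,\kappa):H\to H,\qquad h\mapsto\F'_xh+\kappa\,\Pi X^{-1}h.
\]
To solve systems with it, one can factorize $\Pi(\F'_x+\kappa X^{-1})+ee^T/n$. This $n\times n$ matrix agrees with $J(x,\kappa)$ on $H$ and has unit column sums, so it is nonsingular exactly when $J(x,\kappa)$ is.

Given a tolerance $0<\varepsilon<1$, set
\begin{gather*}
\rho=\frac1{200dn^2},\qquad \kappa_0=\frac{6n^3}{\rho},\qquad \kappa_*=\frac{\varepsilon^2}{16n^3},\\
\Lambda=\log\Big(1+\frac n{\kappa_*}\Big),\qquad \theta=\frac{\rho}{2n^2\Lambda},\qquad
\kappa_t=\max\{\kappa_0\exp(-t\theta),\kappa_*\},\\
T_1=\lceil\theta^{-1}\log(\kappa_0/\kappa_*)\rceil,\qquad T=T_1+\lceil\log_2(1/\varepsilon)\rceil.
\end{gather*}
These numbers depend only on $m$, $n$ and $\varepsilon$.

\vspace{3mm}
\noindent\textbf{Regularized Modified Newton Algorithm for Equation \eqref{mpr}}

\vspace{1mm}
Start with $x_0=e/n$. For $t=0,1,\ldots,T-1$, put $r=n\lfloor t/n\rfloor$ and
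\begin{equation}\label{alg}
x_{t+1}=x_t-J(x_r,\kappa_r)^{-1}\G(x_t,\kappa_{t+1}).
\end{equation}

This is the iteration of \cite{guo} with reuse periods $n_i=n$, applied to $\G$ while $\kappa$ decreases. A step costs one evaluation of $f$ and one pair of triangular solves. A Jacobian is formed and factorized only when $n$ divides $t$.

\section{Convergence Analysis}
Throughout this section we assume \eqref{hyp}.

\subsection{Preliminaries}
Let $u_1,\ldots,u_N$ be the unit vectors of $\mathbb{R}^N$, let $\mathbf 1$ be their sum, and let $u_0=0$. We call $L\in\mathbb{R}^{N\times N}$ a \emph{rate matrix} if
\[
Lu_p=\sum_{0\le q\le N,\ q\ne p}c_{qp}(u_p-u_q),\qquad p=1,\ldots,N,
\]
with rates $c_{qp}\ge0$ and $c_{0p}>0$. Such a matrix has nonpositive off-diagonal entries and positive column sums $c_{0p}$. Therefore it and all its principal submatrices are nonsingular M-matrices and have nonnegative inverses \cite{varga}. An average of rate matrices is a rate matrix.

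\begin{lemma}\label{pert}
Let $L$ and $\tilde L$ be rate matrices with $|\tilde c_{qp}-c_{qp}|\le\eta c_{qp}$ for all $p,q$, and let $\pi=L^{-1}\mathbf 1$. If $|z|\le\pi$, then
\[
|L^{-1}(\tilde L-L)z|\le2N\eta\,\pi.
\]
\end{lemma}
\begin{proof}
Let $Z=L^{-1}$, and put $Z_{r0}=0$. The diagonal of $Z$ is positive, and $ZL=I$ reads
\begin{equation}\label{ZL}
\sum_qc_{qp}(Z_{rp}-Z_{rq})=I_{rp}.
\end{equation}
We need two standard inequalities:
\begin{equation}\label{green}
Z_{pq}\le Z_{pp},\qquad\quad (Zb)_r\ge\frac{Z_{rp}}{Z_{pp}}(Zb)_p\quad\text{for all }b\ge0.
\end{equation}
For the first, the vector with entries $w_q=Z_{pp}-Z_{pq}$ has $w_p=0$ and $(w^TL)_q=Z_{pp}c_{0q}\ge0$ for $q\ne p$. For the second, $w=Zb-((Zb)_p/Z_{pp})Zu_p$ has $w_p=0$ and $(Lw)_r=b_r\ge0$ for $r\ne p$. In both cases $w\ge0$, because deleting row and column $p$ of $L$ leaves a matrix with nonnegative inverse.

Taking $b=u_q$ in \eqref{green} gives, also for $q=0$,
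\[
(Z_{rp}-Z_{rq})^+\le\frac{Z_{rp}}{Z_{pp}}(Z_{pp}-Z_{pq}).
\]
Multiply by $c_{qp}$, sum over $q$, and use \eqref{ZL} with $r=p$. This shows that the positive terms in \eqref{ZL} add up to at most $Z_{rp}/Z_{pp}$. The whole sum is nonnegative, so
\[
\sum_qc_{qp}|Z_{rp}-Z_{rq}|\le2Z_{rp}/Z_{pp}.
\]
Hence the $(r,p)$ entry of $Z(\tilde L-L)$ is at most $2\eta Z_{rp}/Z_{pp}$ in absolute value. By \eqref{green} with $b=\mathbf 1$, we have $Z_{rp}\pi_p/Z_{pp}\le\pi_r$. Summing over $p$ finishes the proof.
\end{proof}

\subsection{The Jacobian on pairs of states}
From now on $N=n(n-1)$, and $\mathbb{R}^N$ is indexed by the ordered pairs $p=(j,k)$ with $j\ne k$. Put $\delta_{jk}=e_j-e_k$, and define $D:\mathbb{R}^N\to H$ by $Du_{(j,k)}=\delta_{jk}$. The map $D$ is onto.

\begin{lemma}\label{lift}
The following statements hold.
\begin{itemize}
\item[(a)] If $x\in\Delta$, $h\in H$ and $S=\{i:h_i>0\}$, then $e_S^T\F'_xh\ge\frac12(1-\gamma)\|h\|_1$.
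\item[(b)] For $x\in\Delta^\circ$ and $\kappa>0$ there is a rate matrix $L(x,\kappa)$ with
\[
J(x,\kappa)D=DL(x,\kappa).
\]
Each rate is a linear combination of the functions $x^\ell$ and $\kappa/x_j$, with nonnegative coefficients independent of $x$ and $\kappa$. Moreover,
\begin{equation}\label{kill}
c_{0,(j,k)}\ge\frac\kappa n\Big(\frac1{x_j}+\frac1{x_k}\Big).
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\ell$ and $j\ne k$. Let $w=\alpha dP^\ell\delta_{jk}$ and $c=1-w_j-\sum_{i\ne j,k}w_i^+$. Then $c\ge1-\gamma\ge0$, and
\begin{equation}\label{slice}
(I-\alpha dP^\ell)\delta_{jk}=c\,\delta_{jk}+\sum_{i\ne j,k}\big[w_i^+(e_j-e_i)+w_i^-(e_i-e_k)\big].
\end{equation}
Indeed, the two sides lie in $H$ and agree in every coordinate other than $k$.

If $j\in S$ and $k\notin S$, then $e_S^T$ applied to \eqref{slice} gives at least $c$. The vector $h$ is a nonnegative combination of such $\delta_{jk}$, with total weight $\|h\|_1/2$. Together with \eqref{jac} this proves (a).

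For the logarithmic term we have
\begin{equation}\label{logslice}
\Pi X^{-1}\delta_{jk}=\frac1n\Big(\frac1{x_j}+\frac1{x_k}\Big)\delta_{jk}
+\sum_{i\ne j,k}\Big[\frac{e_j-e_i}{nx_j}+\frac{e_i-e_k}{nx_k}\Big].
\end{equation}
Note that $e_j-e_i=\delta_{jk}-\delta_{ik}$ and $e_i-e_k=\delta_{jk}-\delta_{ji}$. Multiply \eqref{slice} by $x^\ell$, sum over $\ell$, and add $\kappa$ times \eqref{logslice}. Take the resulting coefficients of $\delta_{jk}$, $e_j-e_i$ and $e_i-e_k$ as the rates $c_{q,(j,k)}$ for $q=0$, $q=(i,k)$ and $q=(j,i)$ respectively, and let the other rates be zero. This proves (b).
\end{proof}

Since $D$ is onto and rate matrices are nonsingular, every average of operators $J(x,\kappa)$ maps $H$ onto $H$ and so is invertible.

For a point $a=(x,\kappa)$, let $\pi(a)=L(a)^{-1}\mathbf 1>0$ and define a norm on $H$ by
\[
\|h\|_a=\frac{n^3}{\kappa}\min\{s\ge0:\ h=Dz\text{ for some }z\text{ with }|z|\le s\,\pi(a)\}.
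\]
We say that $a'=(x',\kappa')$, with $x'\in\Delta$, is \emph{close to} $a$ if
\[
|x'-x|\le3\rho x\qquad\text{and}\qquad|\log(\kappa'/\kappa)|\le\rho.
\]
Part (d) of the next lemma is the reason why a factorization can be reused.

\begin{lemma}\label{norm}
Let $a=(x,\kappa)$, $h\in H$ and $w\in\mathbb{R}^n$. Then
\begin{itemize}
\item[(a)] $\|h\|_1\le\|X^{-1}h\|_1\le\|h\|_a$;
\item[(b)] $\|J(a)^{-1}\Pi w\|_a\le n^2\osc(w)/\kappa$;
\item[(c)] $\|h\|_a\le n^2(m/\kappa+2/\min_ix_i)\,\|h\|_1$;
\item[(d)] if $B$ is an average of operators $J(a')$ with $a'$ close to $a$, then
\[
\|(I-J(a)^{-1}B)h\|_a\le\tfrac1{16}\|h\|_a;
\]
\item[(e)] if $a'$ is close to $a$, then $\|h\|_{a'}\le\frac98\|h\|_a$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $L=L(a)$ and $\pi=\pi(a)$. We have $\sum_pc_{0p}\pi_p=\mathbf 1^TL\pi=N$. So if $|z|\le\pi$, then \eqref{kill} gives
\[
\|X^{-1}Dz\|_1\le\sum_{j\ne k}\pi_{(j,k)}\Big(\frac1{x_j}+\frac1{x_k}\Big)\le\frac{nN}{\kappa}\le\frac{n^3}\kappa.
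\]
This proves (a).

Next, $\Pi w=Db$ with $b_{(j,k)}=(w_j-w_k)^+/n$. Hence $J(a)^{-1}\Pi w=DL^{-1}b$ and $0\le L^{-1}b\le(\osc(w)/n)\pi$, which proves (b). For (c), apply (b) to $w=J(a)h$, and use $\osc(w)\le\|w\|_1$, $\|\F'_x\|_1\le m$ and $\|\Pi\|_1\le2$.

Let $a'$ be close to $a$. Then $|\log(x_i'/x_i)|\le4\rho$ for all $i$. By Lemma \ref{lift}(b), corresponding rates of $L(a')$ and $L$ differ by a factor of at most $\exp(5d\rho)=\exp(1/(40n^2))$. The same is true for any average $\tilde L$ of such matrices $L(a')$. Thus Lemma \ref{pert} applies with $\eta=1/(32n^2)$. It shows that $K=I-L^{-1}\tilde L$ has norm at most $1/16$ with respect to the vector norm $\max_p|z_p|/\pi_p$. For the average $\tilde L$ that corresponds to $B$ we have $(I-J(a)^{-1}B)D=DK$, and (d) follows.

For (e), take $\tilde L=L(a')$ and $\pi'=\pi(a')$. Then $(I-K)\pi'=\pi$, so the Neumann series gives $|\pi'-\pi|\le\pi/15$. Therefore $\|h\|_{a'}\le\frac{15}{14}\exp(\rho)\|h\|_a\le\frac98\|h\|_a$.
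\end{proof}

\subsection{Global convergence}
We now bound the speed of the regularized path in logarithmic coordinates.

\begin{lemma}\label{path}
For each $\kappa>0$ the equation $\G(y,\kappa)=0$ has exactly one solution $y(\kappa)\in\Delta^\circ$. It depends smoothly on $\kappa$, and $\omega(\kappa)=\osc(\log y(\kappa))$ satisfies
\begin{itemize}
\item[(a)] $\omega(\kappa)\le\min\{1/\kappa,\ \log(1+n/\kappa)\}$;
\item[(b)] $\displaystyle\Big\|\kappa\frac{\mathrm d}{\mathrm d\kappa}\log y(\kappa)\Big\|_1\le n\,\omega(\kappa)$.
\end{itemize}
\end{lemma}
\begin{proof}
By Brouwer's theorem, the map that sends $x\in\Delta$ to the stochastic vector proportional to $\exp(-\F(x)/\kappa)$ has a fixed point $y$. It is positive, and $\G(y,\kappa)=0$ because $\F(y)\in H$. The difference of two solutions is annihilated by the average of $J(\cdot,\kappa)$ over the segment joining them, so it is zero. Smoothness follows from the implicit function theorem.

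Let $y_i$ be a smallest entry of $y$. Since $f(y)\ge0$,
\[
\frac{\kappa\omega}{n}\le-\kappa(\Pi\log y)_i=\F(y)_i\le y_i\le\min\{1/n,\exp(-\omega)\}.
\]
Thus $\omega\le1/\kappa$ and $\exp(\omega)-1\le\omega\exp(\omega)\le n/\kappa$. This is (a).

For (b), let $h=\kappa y'(\kappa)\in H$ and $g_i=h_i/y_i$. We may assume $h\ne0$. Differentiating $\G(y(\kappa),\kappa)=0$ gives
\[
\kappa^{-1}\F'_yh+\Pi g=-\Pi\log y.
\]
Let $S=\{i:h_i>0\}$ and $s=|S|$, so that $1\le s\le n-1$. Apply $e_S^T$ to both sides. The first term is nonnegative by Lemma \ref{lift}(a), and therefore
\[
\frac{n-s}{n}\|g^+\|_1+\frac sn\|g^-\|_1
\le\frac1n\sum_{j\in S,\,k\notin S}(\log y_k-\log y_j)\le\frac{s(n-s)}{n}\,\omega.
\]
Hence $\|g^+\|_1\le s\omega$ and $\|g^-\|_1\le(n-s)\omega$, and (b) follows.
\end{proof}

The main theorem allows a small error in every step, so that it also covers computation in finite precision.

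\begin{theorem}\label{main}
Suppose that $\gamma=\alpha\tau(\uP)\le1$. Then the iteration \eqref{alg} is well defined, and
\begin{itemize}
\item[(a)] every iterate is a positive stochastic vector;
\item[(b)] $\|\F(x_T)\|_1\le\varepsilon$, where $T=O(mn^4\log^2(mn/\varepsilon))$, and the number of factorizations is $\lceil T/n\rceil=O(mn^3\log^2(mn/\varepsilon))$;
\item[(c)] if $\gamma<1$, then \eqref{mpr} has a unique stochastic solution $x_*$, and $\|x_T-x_*\|_1\le\varepsilon/(1-\gamma)$.
\end{itemize}
The implied constants are absolute. The conclusions remain true if vectors $\xi_t\in H$ with $\|\xi_t\|_1\le\zeta:=\varepsilon\rho\kappa_*/(20mn^4)$ are added to the right side of \eqref{alg}.
\end{theorem}
\begin{proof}
Write $y_t=y(\kappa_t)$, $a_t=(x_t,\kappa_t)$ and $r(t)=n\lfloor t/n\rfloor$. We prove by induction that
\begin{equation}\label{inv}
x_t\in\Delta^\circ\qquad\text{and}\qquad E_t:=\|x_t-y_t\|_{a_{r(t)}}\le\rho.
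\end{equation}
Note that $\Lambda\ge1$, and that $\omega(\kappa)\le\Lambda$ for all $\kappa\ge\kappa_*$.

\emph{The initial point.} By Lemma \ref{path}(a), each entry of $y_0$ is within a factor $\exp(1/\kappa_0)$ of $1/n$. Hence $\|x_0-y_0\|_1\le2/\kappa_0$. Since $\kappa_0\ge m$, Lemma \ref{norm}(c) gives $E_0\le n^2(1+2n)\cdot2/\kappa_0\le\rho$.

\emph{The points involved in a step are close.} Assume \eqref{inv} up to time $t$. Put $r=r(t)$, $J=J(a_r)$ and $\|\cdot\|=\|\cdot\|_{a_r}$. By Lemma \ref{norm}(a),
\[
|y_r-x_r|\le\rho x_r,\qquad|x_t-y_t|\le\rho x_r.
\]
For $r\le s\le t+1$ we have $s-r\le n$, so $|\log(\kappa_s/\kappa_r)|\le n\theta\le\rho$. Lemma \ref{path}(b) then gives $\|\log y_s-\log y_r\|_\infty\le n^2\theta\Lambda=\rho/2$. Consequently
\begin{equation}\label{near}
|y_s-x_r|\le2\rho x_r\quad(r\le s\le t+1),\qquad|x_t-x_r|\le3\rho x_r.
\end{equation}
Thus $(x,\kappa_{t+1})$ is close to $a_r$ for every $x$ in the triangle with vertices $x_t,y_t,y_{t+1}$.

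\emph{The movement of the path.} Let $B$ be the average of $J(\cdot,\kappa_{t+1})$ over the segment from $y_t$ to $y_{t+1}$. Then
\[
B(y_{t+1}-y_t)=-\G(y_t,\kappa_{t+1})=(\kappa_t-\kappa_{t+1})\Pi\log y_t.
\]
Since $0\le\kappa_t-\kappa_{t+1}\le\theta\kappa_r$, parts (d) and (b) of Lemma \ref{norm} yield
\[
\|y_{t+1}-y_t\|\le\tfrac{16}{15}\|J^{-1}B(y_{t+1}-y_t)\|\le\tfrac{16}{15}\,\theta n^2\Lambda\le\rho.
\]

\emph{The Newton step.} Every entry of $y_r$ is at least $\exp(-\Lambda)/n\ge\kappa_*/(2n^2)$, so every entry of $x_r$ is at least $\kappa_*/(4n^2)$. By Lemma \ref{norm}(c),
\[
\|\xi_t\|\le n^2(m+8n^2)\zeta/\kappa_*\le5mn^4\zeta/\kappa_*=\varepsilon\rho/4.
\]
Let $B'$ be the average of $J(\cdot,\kappa_{t+1})$ over the segment from $y_{t+1}$ to $x_t$. Then $\G(x_t,\kappa_{t+1})=B'(x_t-y_{t+1})$, and so
\[
x_{t+1}-y_{t+1}=(I-J^{-1}B')(x_t-y_{t+1})+\xi_t.
\]
Lemma \ref{norm}(d) now gives
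\begin{equation}\label{step}
\|x_{t+1}-y_{t+1}\|\le\frac{E_t+\|y_{t+1}-y_t\|}{16}+\frac{\varepsilon\rho}4\le\frac{3\rho}8.
\end{equation}
Together with \eqref{near} and Lemma \ref{norm}(a), this implies $|x_{t+1}-x_r|\le3\rho x_r$. The step lies in $H$, so $x_{t+1}\in\Delta^\circ$, and $a_{t+1}$ is close to $a_r$. If the Jacobian is renewed at time $t+1$, the norm grows by a factor of at most $9/8$, by Lemma \ref{norm}(e). In either case $E_{t+1}\le\rho$. This proves \eqref{inv} and (a).

\emph{The final steps.} For $t\ge T_1$ we have $y_{t+1}=y_t=y(\kappa_*)$. Then \eqref{step} and Lemma \ref{norm}(e) give $E_{t+1}\le(E_t+\varepsilon\rho)/2$. Hence $\|x_T-y_T\|_1\le E_T\le2\varepsilon\rho$. Using $\log(1+s)\le\sqrt s$, we also have
\[
\|\F(y_T)\|_1=\kappa_*\|\Pi\log y_T\|_1\le\kappa_*n\Lambda\le\sqrt{\kappa_*n^3}=\varepsilon/4.
\]
Therefore $\|\F(x_T)\|_1\le\varepsilon/4+2m\varepsilon\rho\le\varepsilon$. The counts in (b) follow from $\theta^{-1}=400dn^4\Lambda$, since $\Lambda$ and $\log(\kappa_0/\kappa_*)$ are both $O(\log(mn/\varepsilon))$.

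Finally, let $x,x'\in\Delta$ and $S=\{i:x_i>x_i'\}$. Integrating Lemma \ref{lift}(a) along the segment between them, we get
\begin{equation}\label{err}
(1-\gamma)\|x-x'\|_1\le2e_S^T(\F(x)-\F(x'))\le\|\F(x)-\F(x')\|_1.
\end{equation}
A stochastic solution exists by Brouwer's theorem, so (c) follows.
\end{proof}

\begin{corollary}
Let $\uP$, $v$, $\alpha$ and $\varepsilon$ be rational, with $\uP$ given as a full array, and suppose that $\gamma\le1$. Then a vector $x\in\Delta$ with $\|\F(x)\|_1\le\varepsilon$ can be computed deterministically in time polynomial in the bit length of the input. If $\gamma<1$, the same holds with $\|x-x_*\|_1\le\varepsilon$.
\end{corollary}
\begin{proof}
We first replace the schedule by a rational one. The proof of Theorem \ref{main} uses only that $\kappa_t$ goes from $\kappa_0$ to $\kappa_*$ with $\exp(-\theta)\le\kappa_{t+1}/\kappa_t\le1$, and then stays there for $\lceil\log_2(1/\varepsilon)\rceil$ steps. So we may use the ratio $1-\theta'$, where $\theta'$ is a power of two in $[\theta/8,\theta/2]$. This multiplies the number of steps by a constant, and the numbers $\kappa_t$ have polynomial length.

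In each step, approximate the entries of $\log x_t$ to within $\zeta/(4n^2)$ and solve the resulting rational linear system exactly. By parts (a) and (b) of Lemma \ref{norm}, and because $\kappa_{t+1}\le\kappa_r$, this changes the step by a vector in $H$ of 1-norm at most $\zeta/2$. Then round $n-1$ entries of the new iterate to within $\zeta/(4n)$, and choose the last entry so that the sum is one. The total error is at most $\zeta$, and the entries of the iterates have $O(\log(mn/\varepsilon))$ bits. For the last assertion use the tolerance $\varepsilon\min\{1,1-\gamma\}$, which has polynomial length.
\end{proof}

We add two remarks on the hypothesis.

First, it need only hold above a monotone iterate. Let $z\ge0$ satisfy $\F(z)\le0$ and $c=1-e^Tz>0$. On $\Delta$, the map $y\mapsto(f(z+cy)-z)/c$ is given by the tensor with columns
\[
c^{-1}\big(\alpha\uP(z+ce_{j_1})\cdots(z+ce_{j_d})+(1-\alpha)v-z\big)\ge-c^{-1}\F(z)\ge0.
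\]
This tensor is stochastic. Its vectors $w$ in the definition of $\tau$ are averages of the vectors $\alpha P^\ell\delta_{jk}$, so its coefficient is at most $\alpha\tau(\uP)$. Whenever that coefficient is at most one, Theorem \ref{main} applies to the new tensor with damping factor one, and $x=z+cy$ has residual at most $\varepsilon$ in \eqref{mpr}.

Second, the threshold cannot be raised without solving the unrestricted problem. For any instance of \eqref{mpr} and $0<s\le1$, the map $(1-s)x+sf(x)$ is given on $\Delta$ by a stochastic tensor with $\T\le1-s+sd$, and its residual is $s\F$. So a polynomial-time algorithm for the class $\alpha\T(\uP)\le1+\delta$, with any fixed $\delta>0$, would give one for all instances.

\section{Examples}
Both constructions in this section have $m=3$.

\subsection{A map with no nonexpansive extension to the cube}
Let the $n=6$ states be the edges of the complete graph on $\mathbb{Z}_4$. For $a\in\mathbb{Z}_4$, let $w_a$ be the uniform distribution on the three edges at the vertex $a$. Choose a map $\sigma$ from the states onto $\mathbb{Z}_4$, and put $\uP_{\cdot jl}=w_{\sigma(j)+\sigma(l)}$. Since $\|w_a-w_b\|_1=4/3$ for $a\ne b$, we have $\T(\uP)=4/3$. Thus $f$ is nonexpansive on $\Delta$ for $\alpha=3/4$ and any $v$.

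Choose states $j_a$ with $\sigma(j_a)=a$, and let $0<s<1$. The four stochastic vectors $x^{(a)}=(1-s)e_{j_0}+se_{j_a}$ are all at distance $s$ from the point $(1-s)e_{j_0}$ of the unit cube. Up to a common translation, their images are $\frac32sw_a+O(s^2)$. In every coordinate, two of the $w_a$ equal $1/3$ and two equal $0$. Hence $\sum_a\|w_a-c\|_1\ge4$ for every $c\in\mathbb{R}^6$, and a ball containing the four images has radius at least $\frac32s-O(s^2)$. Letting $s\to0$, we see that every extension of $f|_\Delta$ to the cube has Lipschitz constant at least $3/2$.

\subsection{Comparator circuits}
For $\alpha<1/2$ the number of Newton steps does not depend on $n$, whereas the bound in Theorem \ref{main} does. We give evidence that this difference is real.

A comparator circuit is a set of Boolean wires with a sequence of gates, each of which replaces the values on two wires by their OR and their AND. Evaluating a given wire is complete for the class CC, as is the stable marriage problem. It is conjectured that CC is not contained in NC, the class of problems with polylogarithmic parallel time and polynomial work \cite{mayr,cook}.

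\begin{theorem}\label{cc}
From a comparator circuit, its input and a designated wire, one can construct in logarithmic space a third-order instance of \eqref{mpr} and a tolerance $\varepsilon$ such that
\begin{itemize}
\item[(a)] $\T(\uP)\le1$, and $n$, $1/(1-\alpha)$ and $1/\varepsilon$ are polynomially bounded in the size of the circuit;
\item[(b)] for any $x\in\Delta$ with $\|\F(x)\|_1\le\varepsilon$, the output of the wire is obtained by comparing one specified entry of $x$ with a specified threshold.
\end{itemize}
\end{theorem}
\begin{proof}
Apart from trivial cases, there are $g\ge1$ gates and $K\ge1$ inputs equal to one. Let $r$ be the least positive integer with $2^r\ge56gKr$, and put
\[
\mu=2^{-r},\qquad k=2r,\qquad\beta=K\mu^3,\qquad\alpha=\frac4{4+\beta},\qquad\varepsilon=\frac{1-\alpha}{5K}.
\]

\emph{The tensor.} Give each gate $k$ states, numbered $1,\ldots,k$, and give each wire one sink state. The \emph{target} of a wire segment is state $1$ of the gate that it enters, or the sink if it is the last segment of its wire. Within a gate, introduce the following flows:
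\begin{itemize}
\item $x_j^2$ from state $j$ to $j+1$, and $\mu x_{j+1}$ from $j+1$ to $j$, for $1\le j<k$;
\item $\mu^2x_1$ from state $1$ to the target of the OR output;
\item $x_k^2$ from state $k$ to the target of the AND output.
\end{itemize}
Let $V(x)$ be the vector of net inflows. Each input equal to one contributes $1/K$ to the entry of $v$ at its target, and there are no other contributions.

Write $x+V(x)/4=Mx+\sum_jx_j^2b_j$. Here $M$ is column stochastic with diagonal at least $3/4$, and each $b_j$ is zero or has the form $(e_i-e_j)/4$. Define
\[
\uP_{\cdot jl}=\tfrac12M(e_j+e_l)\quad(j\ne l),\qquad\uP_{\cdot jj}=Me_j+b_j.
\]
This tensor is stochastic, and $\uP x^2=x+V(x)/4$ on $\Delta$. Every vector $2\uP_{\cdot jl}-Me_l$ equals $Me_j$ or $Me_j+2b_j$, and so is stochastic. Hence $\T(\uP)\le1$, and (a) holds.

\emph{One gate.} Equation \eqref{mpr} now reads $V(x)+\beta v=\beta x$. Consider its stochastic solution $x_*$. Define the \emph{value} of a wire segment as its flow divided by $\mu^3$. The term $\beta v$ supplies the initial segments with their Boolean values.

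Fix a gate, and denote the entries of $x_*$ on its states by $\mu z_1,\ldots,\mu z_k$. Let $U$ be the sum of its two input values. Its OR and AND outputs have values $A=z_1$ and $B=z_k^2/\mu$. Summing the equations over the gate gives
\[
U=A+B+\lambda,\qquad\lambda=K\mu\sum_jz_j.
\]
In particular the total value on the wires never increases, so $U\le K$. Summing instead over the states $j+1,\ldots,k$ gives
\[
z_j^2-z_{j+1}=\mu B+K\mu^2\sum_{i>j}z_i\in[0,K\mu],\qquad1\le j<k.
\]
Since $z_k^2\le K\mu\le1$, backward induction gives $z_j\le1+K\mu$ for all $j$. Thus $\lambda\le2kK\mu$ and $A\le\min(U,1)+K\mu$.

The inequalities $z_{j+1}\le z_j^2$ give $\mu B\le A^{2^k}$, and $2^k=\mu^{-2}$. So either $A>1-\mu$, or $B\le\exp(-1/\mu)/\mu\le\mu$. In both cases $A\ge\min(U,1)-\mu-\lambda$. It follows that
\[
|A-\min(U,1)|+|B-(U-1)^+|\le2K\mu+3\lambda\le7kK\mu.
\]

\emph{The circuit.} The map $(p,q)\mapsto(\min(p+q,1),(p+q-1)^+)$ is nonexpansive in the 1-norm and agrees with a comparator gate on Boolean inputs. Therefore the errors of the gates add up, and every final value is within $7gkK\mu\le1/4$ of the Boolean output. At the sink $s$ of the designated wire, the equation says that the final value is $K(x_*)_s$. If $x\in\Delta$ and $\|\F(x)\|_1\le\varepsilon$, then \eqref{err} with $\gamma\le\alpha$ gives $K|x_s-(x_*)_s|\le1/5$. So the output is one exactly when $x_s>1/(2K)$.
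\end{proof}

Evaluating $\F$ and its Jacobian and solving a rational linear system are NC computations. Thus, unless $\mathrm{CC}\subseteq\mathrm{NC}$, no method built from NC steps on numbers of polynomial length can solve all third-order instances with $\alpha\T(\uP)<1$ in $\operatorname{polylog}(n/\varepsilon)$ steps.

\section{Conclusions}
With a logarithmic regularization and a reuse period of $n$ steps, the modified Newton method reaches residual $\varepsilon$ in a number of steps polynomial in $m$, $n$ and $\log(1/\varepsilon)$ whenever $\alpha\tau(\uP)\le1$. For third-order tensors this covers every multilinear PageRank map that is nonexpansive in the 1-norm, for any damping factor. When $\alpha\tau(\uP)=1$ we bound only the residual, and for $m\ge4$ our hypothesis may fail for some nonexpansive maps. The parameters were chosen for a worst-case proof, and we make no claim about practical speed. Determining the least possible power of $n$ remains open.

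\begin{thebibliography}{99}
\bibitem{page} L. Page, S. Brin, R. Motwani and T. Winograd, The PageRank citation ranking: bringing order to the web, technical report, Stanford InfoLab, 1999.
\bibitem{multi} D. F. Gleich, L.-H. Lim and Y. Yu, Multilinear PageRank, SIAM J. Matrix Anal. Appl. 36 (2015), 1507--1541.
\bibitem{li} W. Li and M. K. Ng, On the limiting probability distribution of a transition probability tensor, Linear Multilinear Algebra 62 (2014), 362--385.
\bibitem{guo} P.-C. Guo, A modified Newton method for multilinear PageRank, arXiv:1701.05673, 2017.
\bibitem{meini} B. Meini and F. Poloni, Perron-based algorithms for the multilinear PageRank, Numer. Linear Algebra Appl. 25 (2018), e2177.
\bibitem{fasino} D. Fasino and F. Tudisco, Ergodicity coefficients for higher-order stochastic processes, SIAM J. Math. Data Sci. 2 (2020), 740--769; arXiv:1907.04841.
\bibitem{contreras} J. P. Contreras and R. Cominetti, Optimal error bounds for non-expansive fixed-point iterations in normed spaces, Math. Program. 199 (2023), 343--374.
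\bibitem{cipolla} S. Cipolla, M. Redivo-Zaglia and F. Tudisco, Extrapolation methods for fixed-point multilinear PageRank computations, arXiv:1906.01494, 2019.
\bibitem{bucci} A. Bucci and F. Poloni, A continuation method for computing the multilinear PageRank, arXiv:2102.12714, 2021.
\bibitem{gmres} M. Boubekraoui and R. Tahiri, An accelerated Newton-GMRES method for multilinear PageRank, arXiv:2509.23374, 2025.
\bibitem{dfz} C. Daskalakis, G. Farina and B. H. Zhang, Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$, arXiv:2607.23863, 2026.
\bibitem{lp} Polynomial-time fixed-point computation in every fixed $\ell_p$ norm, preprint, arXiv:2612.20066, 2026.
\bibitem{l1} Computing fixed points of $\ell_1$-contractions in polynomial time, preprint, arXiv:2612.23939, 2026.
\bibitem{mckelvey} R. D. McKelvey and T. R. Palfrey, Quantal response equilibria for normal form games, Games Econom. Behav. 10 (1995), 6--38.
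\bibitem{nesterov} Y. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, 1994.
\bibitem{lindvall} T. Lindvall, Lectures on the Coupling Method, Wiley, 1992.
\bibitem{ocinneide} C. A. O'Cinneide, Entrywise perturbation theory and error analysis for Markov chains, Numer. Math. 65 (1993), 109--120.
\bibitem{alfa} A. S. Alfa, J. Xue and Q. Ye, Entrywise perturbation theory for diagonally dominant M-matrices with applications, Numer. Math. 90 (2002), 401--414.
\bibitem{kelley} C. T. Kelley, Iterative Methods for Linear and Nonlinear Equations, SIAM, 1995.
\bibitem{doikov} N. Doikov, E. M. Chayti and M. Jaggi, Second-order optimization with lazy Hessians, Proc. 40th International Conference on Machine Learning, 2023.
\bibitem{varga} R. S. Varga, Matrix Iterative Analysis, 2nd ed., Springer, 2000.
\bibitem{mayr} E. W. Mayr and A. Subramanian, The complexity of circuit value and network stability, J. Comput. System Sci. 44 (1992), 302--323.
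\bibitem{cook} S. A. Cook, Y. Filmus and D. T. M. L\^e, The complexity of the comparator circuit value problem, arXiv:1208.2721, 2012.
\end{thebibliography}

\end{document}
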